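\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ZZ}{{\cal Z}}
\newcommand{\RR}{{\cal R}}
\newcommand{\DD}{{\cal D}}
\newcommand{\TT}{{\cal T}}
\newcommand{\range}[2]{[\,#1\,..\,#2\,]}
\newcommand{\gen}[1]{\langle #1\rangle}

\begin{document}

\title{Bounds Consistency with Domain Splitting:\\
A Dichotomy for Closed Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A solver that combines bounds propagation with domain splitting cannot
record a new hole in a domain.
We determine when this makes search nearly exponential.
We consider constraint languages over a fixed finite range of integers
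that contain equality and all ranges and are closed under conjunction and
projection, and we measure the smallest search tree of an unsatisfiable
problem with $n$ variables.
There are exactly two obstacles: parity constraints, and a ternary Horn
constraint about holes.
A language containing either has problems that need
$2^{\Omega(n/\log n)}$ leaves.
If it contains neither, then $2^{n^{o(1)}}$ leaves suffice for each of its
finite sublanguages, although polynomially many may not.
The classification is the same for all three common notions of bounds
consistency.
\end{abstract}

\section{Introduction}\label{sec:intro}

A finite domain solver alternates between propagation, which removes values,
and branching, which divides the problem.
\emph{Bounds consistency} restricts propagation to the least and greatest
value of each variable.
\emph{Domain splitting}, which branches on $x\le c$ and $x>c$, restricts
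branching in the same way.
It includes the usual labelling that first tries the least value of a
variable and then excludes it.

Choi, Harvey, Lee \& Stuckey~\cite{choi} distinguish three notions of bounds
consistency, and identify constraints on which they agree with one another or
with domain consistency.
Schulte \& Stuckey~\cite{schulte} give conditions under which bounds
propagation leaves the search space unchanged.
Behind both papers lies a broader question.
For which constraints is reasoning about bounds enough to keep search small?

We answer this question for \emph{closed} languages over a fixed finite
range, that is, languages containing every constraint that can be expressed
with their members and with ranges.
Size always refers to the smallest tree, so the results concern what the best
branching heuristic could achieve.
One obstacle is well known: parity constraints defeat local reasoning.
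A second is illustrated by the constraint
\[
(x\neq 2\wedge y\neq 2)\Rightarrow z\neq 2,\qquad x,y,z\in\range13 .
\]
It gives problems on which domain consistency fails immediately, while bounds
consistency with domain splitting needs $2^{\Omega(n/\log n)}$ leaves.
We call constraints of this kind \emph{gap relations}.

Our main result is that there is no third obstacle.
If a closed language has no parity relation and no gap relation, then every
unsatisfiable problem over a fixed finite part of it has a search tree with
$2^{n^{o(1)}}$ leaves.
This holds for all three notions of bounds consistency.
It covers languages in which interior values are excluded only by long,
branching arguments whose conclusions the solver cannot store.
We also show that the upper bound cannot be made polynomial, and that gap
relations cease to be an obstacle if branching may create holes.

\section{Background}\label{sec:background}

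Fix a range $A$ of $d\ge2$ integers. Logarithms are to base~2.
A \emph{domain} $D$ gives each variable $x$ a set $D(x)\subseteq A$, whose
least and greatest elements are the \emph{bounds} of $x$.
It is a \emph{range domain} if every $D(x)$ is a nonempty range $\range lu$.
For $a\in D(x)$, the domain $D[x=a]$ has $\{a\}$ in place of $D(x)$.

\begin{defn}[\cite{choi}]
A domain $D$ is \emph{bounds($\alpha$) consistent} for a constraint if each
bound of each of its variables extends to a solution, called a
\emph{support}, in which every other variable $y$ takes
an element of $D(y)$ (for $\alpha=\DD$),
an integer between the bounds of $y$ (for $\alpha=\ZZ$), or
a real number between the bounds of $y$ (for $\alpha=\RR$).
\end{defn}

For $\alpha=\RR$ we allow any real interpretation of the constraint that has
the right integer solutions.

\begin{defn}
A set $\Gamma$ of relations on $A$ is a \emph{closed language} if it contains
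equality, all ranges within $A$, and every relation definable from its
members by conjunction and existential quantification.
\end{defn}

A \emph{problem} over a finite set $\Delta\subseteq\Gamma$ has $n\ge2$
variables, constraints with relations from $\Delta$, and an initial domain
whose sets are ranges or members of $\Delta$.
We also count these sets as unary constraints.
We let $k$ be the largest arity and assume, enlarging $\Delta$ if necessary,
that no constraint repeats a variable.
Asymptotic constants may depend on $A$ and $\Delta$.

A \emph{polymorphism} of $\Gamma$ is an operation on $A$ which, applied
coordinatewise, preserves every relation of $\Gamma$.
Since ranges are preserved, its value lies between its least and greatest
argument. In particular $f(a,\ldots,a)=a$.
We use four known results.

\begin{fact}[\cite{bodnarchuk,geiger}]\label{fact:galois}
A relation is in $\Gamma$ iff all polymorphisms of $\Gamma$ preserve it.
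The least relation $\gen Z\in\Gamma$ containing a set $Z$ of tuples consists
of the results of applying polymorphisms to members of $Z$.
\end{fact}

\begin{fact}[from Post's classification~\cite{post}]\label{fact:post}
Identify a two-element set in $\Gamma$ with $\{0,1\}$, in either order.
The restrictions of the polymorphisms to this set are all conjunctions of
variables, or are all affine modulo~2, or include a ternary $g$ with
$g(x,y,1)=x\vee y$.
\end{fact}

Call $\Gamma$ \emph{affine} if there are a unary $B\in\Gamma$ and a
nonconstant map $\varphi$ from $B$ to an abelian group such that every
polymorphism $f$ satisfies
$\varphi(f(b_1,\ldots,b_h))=f^*(\varphi(b_1),\ldots,\varphi(b_h))$ on $B$,
for some group homomorphism $f^*$.

\begin{fact}[\cite{barto-kozik,maroti,valeriote}]\label{fact:width}
If $\Gamma$ is not affine, then its finite subsets have bounded width, and it
has a polymorphism $f$ of arity at least~3 with
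$f(y,x,\ldots,x)=f(x,y,\ldots,x)=\cdots=f(x,\ldots,x,y)$.
\end{fact}

Bounded width means solvability by local consistency, and we need it only
through the next fact.
A \emph{closed walk} at $x$ is a sequence $z_0,c_1,z_1,\ldots,c_h,z_h$ with
$h\ge1$ and $z_0=z_h=x$, where $z_{i-1}$ and $z_i$ are (possibly equal)
variables of the constraint $c_i$.
It \emph{supports} $a$ within a domain $E$ if $c_1,\ldots,c_h$ have solutions
$\nu_1,\ldots,\nu_h$ in $E$ with $\nu_1(x)=\nu_h(x)=a$ and
$\nu_i(z_i)=\nu_{i+1}(z_i)$ for $i<h$.

\begin{fact}[{Kozik~\cite[Theorem 3.3 and Section 5.1]{kozik}}]
\label{fact:slac}
Let the finite subsets of $\Gamma$ have bounded width, and let each $E(x)$ be
a nonempty member of $\Gamma$.
If every closed walk at every $x$ supports every $a\in E(x)$ within $E$, then
the problem has a solution.
\end{fact}

\section{Search with the Different Notions of Bounds Consistency}
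\label{sec:search}

\begin{defn}
A \emph{bounds($\alpha$) search tree} for an unsatisfiable problem starts
from the initial domain.
At each node, bounds without a bounds($\alpha$) support in some constraint
are deleted for as long as possible.
If a variable loses all its values, the node is a leaf.
Otherwise the domain is split into two nonempty parts, $x\le c$ and $x>c$.
The least possible number of leaves is $s_\alpha$.
\end{defn}

It is convenient to do without propagation.
A \emph{plain tree} for a range domain $D$ only splits, and at each leaf some
constraint has no solution in the leaf's domain.
Let $s(D)$ be the least number of leaves of such a tree, and let
$r(D)=\log s(D)$.
Shrinking $D$ cannot increase $s(D)$, and $s(D)\le s(D_1)+s(D_2)$ if $D$
splits into $D_1$ and $D_2$.
We write $s$ for $s(D)$ when $D(x)=A$ for all $x$.

\begin{proposition}\label{prop:equiv}
For each $\alpha\in\{\DD,\ZZ,\RR\}$ we have $s_\alpha\le d^ks$ and
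$s\le 2nd^ks_\alpha$.
\end{proposition}
\begin{proof}
For the first inequality, follow a plain tree, omitting splits that have
become trivial.
At each leaf, fix the variables of the violated constraint.

For the second, follow a bounds($\alpha$) search tree, keeping only the
range of each variable.
When a bound is deleted because of a constraint $c$, split that value off and
fix the other variables of $c$.
Each of these at most $d^{k-1}$ leaves violates $c$ or an initial domain,
since otherwise it would give a support of all three kinds.
A value that leaves the range because it is not in the initial domain costs
one leaf.
There are fewer than $2s_\alpha$ nodes, and at most $dn$ values leave at each.
\end{proof}

So over a fixed finite language the three notions give smallest trees within
a factor $O(n)$ of each other. We now define the two obstacles.

\begin{defn}
For $a\ne b$, the \emph{parity relation} on $\{a,b\}$ consists of the tuples
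in $\{a,b\}^4$ with an even number of $b$'s.
For $l<u$ and a nonempty set $T$ of integers strictly between $l$ and $u$,
the \emph{gap relation} is
\[
\{(x,y,z)\in(T\cup\{l,u\})^3 \mid
(x\notin T\wedge y\notin T)\Rightarrow z\notin T\}.
\]
\end{defn}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a closed language over a finite range, and let
$\alpha\in\{\DD,\ZZ,\RR\}$.
\begin{enumerate}
\item[(a)] If $\Gamma$ contains no parity relation and no gap relation, then
for each finite $\Delta\subseteq\Gamma$, all unsatisfiable problems over
$\Delta$ satisfy
\[ s_\alpha\le 2^{2^{O(\sqrt{\log n})}}=2^{n^{o(1)}}. \]
\item[(b)] Otherwise there are a finite $\Delta\subseteq\Gamma$ and, for
infinitely many $n$, unsatisfiable problems over $\Delta$ with $O(n)$
constraints and $s_\alpha\ge2^{\Omega(n/\log n)}$.
If $\Gamma$ contains a parity relation, the bound is $2^{\Omega(n)}$.
\end{enumerate}
\end{theorem}

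There are finitely many parity and gap relations, and membership of a
relation with $h$ tuples depends only on the polymorphisms of arity $h$.
So the condition is decidable when $\Gamma$ is given by finitely many
generators.
If arbitrary initial domains are allowed, as in~\cite{choi}, then $\Gamma$
contains all unary relations and only gap relations with $|T|=1$ need be
considered.
Note that part~(b) uses the relation itself as a constraint.
We claim no lower bound for a finite set that merely defines a gap relation,
since branching on the auxiliary variables of the definition may help.

\begin{example}
Let $f$ be commutative with $f(a,b)\in\{a,b\}$, and say that $a$ beats $b$ if
$f(a,b)=a$.
The relations preserved by $f$ form a closed language with all unary
relations and no parity relation.
If $t$ beats both $l<t$ and $u>t$, then $f$ preserves the gap relation on
$l,t,u$.
If, say, $l$ beats $t$, then it does not, as it maps $(t,l,t)$ and $(l,t,t)$
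to $(l,l,t)$.
So case~(a) holds iff no value beats both a smaller and a larger value.
This is true of $\max$ and of rock--paper--scissors.
It is false for the minimum under the ordering $2\prec1\prec3$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Proposition~\ref{prop:equiv} it suffices to bound $s$.
A parity relation with its last argument fixed expresses either parity of
three variables.
It therefore expresses the Tseitin contradictions on 3-regular expanders.
A plain tree for these gives a tree-like resolution refutation, and so has
size $2^{\Omega(n)}$~\cite{bsw,urquhart}.

For a gap relation we adapt the pebbling argument of~\cite{biw}.
In the pebble game on an acyclic digraph, a pebble may be placed on a vertex
whose predecessors all have pebbles, and may be removed at any time.
There are digraphs of arbitrarily large size $n$ and in-degree at most~2 in
which reaching some target vertex needs $\Omega(n/\log n)$
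pebbles~\cite{ptc}.
Take a variable $x_v\in\range lu$ for each vertex, and fix $t\in T$.
Require $x_v\in\{l,u\}$ at the sources and $x_v=t$ at the target.
For each non-source $v$, with predecessors $v',v''$ (possibly equal), impose
the gap relation on $(x_{v'},x_{v''},x_v)$.
Domain consistency refutes this problem without search.

Let $D$ fix the variables of a vertex set $X$ to values in $\{l,u\}$, fix
those of a set $Y$ containing the target to $t$, and leave the others at
$\range lu$.
We claim that, with free pebbles on $X$, some vertex of $Y$ can be reached
with at most $1+r(D)$ pebbles.
Use induction on the number of unfixed variables.
If $s(D)=1$, then some vertex of $Y$ has all its predecessors in $X$.
Otherwise a smallest tree splits an unfixed $x_v$, separating $l$ from $u$.
Hence $r(D[x_v=b])\le r(D)-1$ for some $b\in\{l,u\}$.
By the claim for $D[x_v=t]$ we can reach $Y$ or $v$.
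If we reach $v$, we keep only that pebble and apply the claim for $D[x_v=b]$.
This proves the claim, and taking $X=\emptyset$ and $Y$ to be the target
alone gives $\log s=\Omega(n/\log n)$.
\end{proof}

\section{Conditions for Small Search Trees}\label{sec:small}

We prove Theorem~\ref{thm:main}(a) in three stages.
An unsatisfiable problem has a short derivation of failure, whose steps may
create holes.
A certain configuration of relations, a fork, yields one of the two
obstacles.
Finally, if there is no fork, the cost of simulating a derivation by
splitting is governed by the cost for much shorter derivations.

\subsection{Derivations}

\begin{lemma}\label{lem:affine}
A closed language with no parity relation is not affine.
\end{lemma}
\begin{proof}
Suppose $B$ and $\varphi$ show that it is.
Take consecutive elements $a<b$ of $B$ with $\varphi(a)\ne\varphi(b)$, and
identify $\{a,b\}=B\cap\range ab\in\Gamma$ with $\{0,1\}$.
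By Fact~\ref{fact:galois}, not all polymorphisms are affine modulo~2 on this
set.
By Fact~\ref{fact:post}, some $g(x,y,1)$ equals $x\wedge y$ or $x\vee y$.
But then
$\varphi g(0,0,1)+\varphi g(1,1,1)=\varphi g(0,1,1)+\varphi g(1,0,1)$
gives $\varphi(0)=\varphi(1)$.
\end{proof}

Until Theorem~\ref{thm:main}(a) is proved, $\Gamma$ has no parity relation
and we fix an unsatisfiable problem over $\Delta$.
Put $\lambda=(\lceil\log(n2^d)\rceil+k)\log d=O(\log n)$, so that
$2^\lambda\ge2dn$.
For a range domain $D$ and $\theta\ge0$, the values of $x$ that are expensive
to refute are
\[ L_D^\theta(x)=\{a\in D(x)\mid r(D[x=a])>\theta\}. \]
This set shrinks when $D$ shrinks or $\theta$ grows. Also
\begin{equation}\label{eq:empty}
L_D^\theta(x)=\emptyset\quad\text{implies}\quad r(D)\le\theta+\lambda .
\end{equation}

A \emph{formula} is built from $\Gamma$ by conjunction and existential
quantification, and has one \emph{output} variable and some further free
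variables called \emph{ports}.
When each port carries a set, the \emph{value} of the formula is the set of
outputs that are possible with each port in its set.
The value is monotone in these sets, and is in $\Gamma$ if they are.
When we substitute a formula for a port we always use a fresh copy, so values
compose.

A \emph{rule} for a variable $x$ is a formula with ports labelled by
variables of the problem, which has the following property for all $D$ and
$\theta\ge0$.
If each port labelled $y$ carries $L_D^\theta(y)$, then the value contains
$L_D^{\theta+\lambda}(x)$.

\begin{defn}
A \emph{derivation} is a sequence of \emph{leaves} followed by \emph{inner
nodes}. Each node $v$ has a variable $x_v$.
A leaf has a unary relation $C_v\in\Gamma$, and we put
$S_v(D)=C_v\cap D(x_v)$.
An inner node has a rule for $x_v$ and, for each port labelled $y$, an
earlier node $w$ with $x_w=y$, its \emph{premise}.
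Here $S_v(D)$ is the intersection of $D(x_v)$ with the value of the rule when
each port carries $S_w(D)$.

The \emph{length} is the number of inner nodes.
The derivation \emph{refutes} $D$ if some $S_v(D)$ is empty.
It is \emph{$\theta$-based} in $D$ if $C_v\supseteq L_D^\theta(x_v)$ for all
leaves $v$.
\end{defn}

The sets $S_v(D)$ are in $\Gamma$ and are monotone in $D$.
Both of the last two properties pass to smaller range domains.

\begin{lemma}\label{lem:derivation}
Some derivation of length at most $dn$, with $C_v=A$ at every leaf, refutes
every range domain.
\end{lemma}
\begin{proof}
Start with $E(x)=A$ for all $x$.
While all sets are nonempty, Lemma~\ref{lem:affine} and
Facts~\ref{fact:width} and~\ref{fact:slac} give a closed walk at some $x$ that
fails to support some $a\in E(x)$.
Take a shortest one, and replace $E(x)$ by the set of values that it
supports.
This set is the value of a formula with one port for each variable of each
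$c_i$, so it is in $\Gamma$.
Some set becomes empty within $dn$ steps.
It remains to show that these formulas are rules.

For a walk, a value $a$ and a domain $E$, put $W_0=\{a\}$.
Let $W_i$ be the set of values of $z_i$ in those solutions of $c_i$ in $E$
that have $z_{i-1}\in W_{i-1}$.
The walk supports $a$ iff $a\in W_h$.
In a shortest failing walk the pairs $(z_i,W_i)$ with $i\ge1$ are distinct,
so $h\le n2^d$.

Now suppose such a walk fails to support a value $a$ within some domain $E$,
and fix $x=a$.
Then $z_0\in W_0$ and $z_h\notin W_h$.
By bisection, branching on the values of at most $\lceil\log h\rceil$
variables, we reach an $i$ with $z_{i-1}$ fixed inside $W_{i-1}$ and $z_i$
fixed outside $W_i$.
Next fix all variables of $c_i$.
This gives at most $2^\lambda$ cases, and in each of them $c_i$ is violated
or some $y$ is fixed outside $E(y)$.
For $E=L_D^\theta$, each case has a plain tree with at most $2^\theta$
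leaves. Hence $a\notin L_D^{\theta+\lambda}(x)$.
\end{proof}

The same proof shows that gap relations are harmful only because holes cannot
be recorded.

\begin{proposition}\label{prop:holes}
Suppose search may also branch on $x=a$ and $x\ne a$ for arbitrary $a$.
If a closed language $\Gamma$ has no parity relation, then unsatisfiable
problems over each finite $\Delta\subseteq\Gamma$ have search trees of
polynomial size, for each notion of bounds consistency.
\end{proposition}
\begin{proof}
Branch on each value removed from $E$ above, in order.
The branch $x=a$ fails with at most $2^\lambda$ leaves, and we continue in the
branch $x\ne a$.
\end{proof}

\subsection{Forks}

\begin{defn}
A \emph{fork} consists of a unary $S\in\Gamma$, a ternary $G\in\Gamma$, and
values $l<t<u$ with $l,u\in S$ and $t\notin S$, such that
\begin{enumerate}
\item[(i)] if $(x,y,z)\in G$ and $x,y\in S$, then $z\in S$;
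\item[(ii)] $G$ contains $\{l,u\}^3$, and contains $(t,b,t)$ and $(b,t,t)$
for $b\in\{l,u\}$.
\end{enumerate}
\end{defn}

\begin{lemma}\label{lem:fork}
A closed language with a fork and no parity relation contains a gap relation.
\end{lemma}
\begin{proof}
Let $f$ be given by Fact~\ref{fact:width}, with arity $h$.
Chaining $h-1$ copies of $G$ gives $G'\in\Gamma$ with $h$ inputs and one
output such that
\begin{enumerate}
\item[(G1)] if all inputs are in $S$, so is the output;
\item[(G2)] $G'$ contains $\{l,u\}^{h+1}$, and every tuple with $t$ at the
output and at one input, and values from $\{l,u\}$ elsewhere.
\end{enumerate}
Property (G2) persists if $t$ is replaced by any
$g(t,l,u)\in\gen{l,t,u}$.
To see this, apply $g$ to three tuples that have $t$, $l$ and $u$
respectively in the two distinguished places and agree elsewhere.

Let $t'=f(t,l,\ldots,l)$.
Applying $f$ to the $h$ tuples of (G2) with one input $t$ and all other
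inputs $l$ gives $(t',\ldots,t',t)\in G'$.
So $t'\notin S$, and $l<t'\le t$.
Replace $t$ by $t'$ and repeat until nothing changes. We then have
\begin{enumerate}
\item[(G3)] $(t,\ldots,t,t)\in G'$.
\end{enumerate}

Keeping $t$, choose $l,u\in S$ with $l<t<u$ and (G2) so that $u-l$ is least.
We claim that $B=\gen{l,t,u}$ meets $S$ only in $\{l,u\}$.
Suppose $g(t,l,u)\in S$ for a polymorphism $g$, and let
$N=\{g(t,a,b)\mid a,b\in\{l,u\}\}\subseteq\range lu$.
Applying $g$ to the tuple (G3) and two tuples from (G2) shows that (G2) holds
with $N$ in place of $\{l,u\}$.
In particular $N^{h+1}\subseteq G'$, and as $N$ meets $S$, (G1) gives
$N\subseteq S$.
Hence $g(t,l,l)<t<g(t,u,u)$.
Any two members of $N$ on opposite sides of $t$ could have been chosen as
$l,u$, so $N=\{l,u\}$. This proves the claim.

Now replace $t$ by the least element of $B\setminus\{l\}$, and then $B$ by
the new $\gen{l,t,u}$.
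We still have (G1), (G2), $t\notin S$ and $B\cap S=\{l,u\}$, and now also
$\{l,t\}=B\cap\range lt\in\Gamma$.
Define $\varphi:B\to\{l,t\}$ by sending $l,u$ to $l$ and everything else
to~$t$.
For a ternary polymorphism $g$, (G2) shows that $G'$ contains both
\[
(g(t,l,u),l,\ldots,l,g(t,l,l))\quad\text{and}\quad
(g(t,l,l),l,\ldots,l,g(t,l,u)).
\]
By (G1), $g(t,l,u)\in S$ iff $g(t,l,l)\in S$.
In other words $\varphi(g(t,l,u))=g(t,l,l)$.
Every element of $B$ has the form $g(t,l,u)$, so $\varphi$ commutes with all
polymorphisms.

Identify $l$ with 1 and $t$ with 0.
A polymorphism with $g(x,y,1)=x\vee y$ would map the tuples
$(0,1,1,\ldots,1,0)$, $(1,0,1,\ldots,1,0)$ and $(1,\ldots,1)$ of $G'$ to
$(1,\ldots,1,0)$, contradicting (G1).
Since there is no parity relation, Fact~\ref{fact:post} shows that all
polymorphisms are conjunctions on $\{l,t\}$.
They preserve the Boolean relation $x\wedge y\Rightarrow z$, and hence its
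preimage under $\varphi$.
That preimage is the gap relation with $T=B\setminus\{l,u\}$.
\end{proof}

\subsection{Shortening derivations}

Let $R(m)$ be the least nonnegative number such that $r(D)\le\theta+R(m)$
whenever $\theta\ge0$ and $D$ is refuted by a derivation of length at most
$m$ that is $\theta$-based in $D$.
In such a derivation, the $i$th inner node has
$S_v(D)\supseteq L_D^{\theta+i\lambda}(x_v)$.
So \eqref{eq:empty} gives
\begin{equation}\label{eq:base} R(m)\le(m+1)\lambda. \end{equation}

\begin{proposition}\label{prop:recurrence}
Let $\kappa=2^{4^d}$, $0<\delta<1/5$ and $1/\delta\le m\le dn$.
If $\Gamma$ has no fork, then
\[ R(m)\le\kappa\,(R(5\delta m)+\lambda)+d\lambda/\delta^2+1. \]
\end{proposition}

\begin{proof}
Write $R'=R(5\delta m)$.
If the inequality fails, some derivation of length at most $m$ is
$\theta$-based in a range domain $D_0$, refutes it, and has
\[
r(D_0)>\theta_\kappa+d\lambda/\delta^2+1,
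\qquad\text{where }\theta_i=\theta+i(R'+\lambda).
\]
We construct a fork from it.

\medskip\noindent\emph{Step 1: a domain in which fixing a bound changes
little.}
For a range domain $D\subseteq D_0$, call the first node with
$S_v(D)=\emptyset$ the \emph{root}, and call the inner nodes before it
\emph{active}.
Let $W(D)\le dm$ be the sum of $|S_v(D)|$ over the active nodes.
Choose $D\subseteq D_0$ to maximize
\[
r(D)-\frac{\lambda}{\delta^2m}\,W(D)-\frac1{dn}\sum_x|D(x)|.
\]
Comparison with $D_0$ gives $r(D)>\theta_\kappa$.
From now on $S_v=S_v(D)$, and the root and the active nodes are those of $D$.
By \eqref{eq:empty}, the root is an inner node.

Let $b$ be a bound of an unfixed variable $x$.
By maximality, deleting $b$ reduces $r$ by at least $1/(dn)$. Hence
\[
s(D[x=b])\ge(1-2^{-1/(dn)})\,s(D)\ge s(D)/(2dn)\ge2^{-\lambda}s(D).
\]
Maximality now gives $W(D)-W(D[x=b])\le\delta^2m$, which also holds trivially
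for fixed $x$.
So passing to $D[x=b]$ changes the set of, or deactivates, at most
$\delta^2m$ active nodes.

If $S_v$ omits a bound $b$ of $x_v$, then fixing $x_v=b$ deactivates $v$ and
all later nodes. So at most $\delta^2m$ active nodes omit a bound.
For active $v,w$, say that $v$ \emph{disturbs} $w$ if
$S_w(D[x_v=b])\ne S_w$ for some bound $b$ of $x_v$.
There are at most $2\delta^2m^2$ such pairs.
Call an active node $w$ \emph{regular} if $S_w$ contains both bounds of $x_w$
and at most $\delta m$ nodes disturb $w$.
All but at most $3\delta m$ active nodes are regular.

\medskip\noindent\emph{Step 2: blocks.}
Let $J$ be a set of at most $4\delta m$ active nodes that includes all
irregular ones.
For $v$ active or the root, the \emph{$J$-block} of $v$ is the following
formula.
Take the rule of $v$ and restrict its output to $D(x_v)$.
If the premise $w$ of a port is a leaf, quantify that port over $S_w$.
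If $w\in J$, substitute the $J$-block of $w$.
Each remaining port \emph{belongs to} its premise, a regular node outside $J$.
Blocks have two properties.
\begin{enumerate}
\item[(B1)] If each port belonging to $w$ carries $S_w$, the value is $S_v$.
\item[(B2)] Let $D'\subseteq D$ be a range domain and $\eta\ge\theta$.
If each port belonging to $w$ carries a member of $\Gamma$ containing
$L_{D'}^{\eta}(x_w)$, the value contains $L_{D'}^{\eta+R'}(x_v)$.
\end{enumerate}
The first is immediate.
For the second, turn every node $w\notin J\cup\{v\}$ into a leaf with
$C_w=\gen{L_{D'}^\eta(x_w)}$.
The resulting derivation is $\eta$-based in $D'$ and has length at most
$5\delta m$.
Its set at $v$, computed in $D'$, is contained in the value of the block.
So if $a\in D'(x_v)$ is outside that value, the new derivation refutes
$D'[x_v=a]$, and $r(D'[x_v=a])\le\eta+R'$.

\medskip\noindent\emph{Step 3: types.}
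The \emph{$i$-type} of a regular node $v$ is the pair
$(S_v,\gen{S_v\cup L_D^{\theta_i}(x_v)})$.
There are at most $\kappa$ sets of such pairs.
So for some $0\le i<j\le\kappa$, the set $\TT$ of all $i$-types equals the set
of all $j$-types.
Write $\tau=(S_\tau,P_\tau)$ for $\tau\in\TT$.
If $v$ has type $\tau$, then $\min S_\tau$ and $\max S_\tau$ are the bounds of
$x_v$, and $P_\tau$ lies between them.

Some $\tau\in\TT$ has $S_\tau\ne P_\tau$.
Otherwise $S_w\supseteq L_D^{\theta_i}(x_w)$ for all regular $w$.
Then (B1) and (B2) for the root $v$, with $J$ the set of irregular nodes,
give $L_D^{\theta_i+R'}(x_v)=\emptyset$.
By \eqref{eq:empty} this contradicts $r(D)>\theta_\kappa$.

A \emph{profile} is a family $X=(X_\tau)_{\tau\in\TT}$ of members of $\Gamma$
with $S_\tau\subseteq X_\tau\subseteq P_\tau$.
Profiles are ordered by inclusion, with least element $S$ and greatest element
$P\ne S$.
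Consider a family $q=(q_\tau)_{\tau\in\TT}$ of formulas whose ports are
labelled by types.
Let $q(X)_\tau$ be the value of $q_\tau$ when each port labelled $\sigma$
carries $X_\sigma$.
Call $q$ \emph{full} if $q(S)=S$ and $q(P)=P$.

Full families induce finitely many monotone maps on profiles.
These include the identity and are closed under composition and pointwise
intersection.
So some full family $p$ induces the least of them.
Then $p(X)\subseteq X$, and $q(p(X))\supseteq p(X)$ for all full $q$.
In particular $p(p(X))=p(X)$.
Choose a minimal profile $X\ne S$ with $p(X)=X$, which exists because
$p(P)=P$. It satisfies:
\begin{enumerate}
\item[(X1)] $q(X)\supseteq X$ for every full $q$;
\item[(X2)] $p(Y)\in\{S,X\}$ for every profile $Y\subseteq X$.
\end{enumerate}

\medskip\noindent\emph{Step 4: two critical ports.}
For each $\tau\in\TT$ choose a regular node $w_\tau$ of $j$-type $\tau$.
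Let $J_\tau$ consist of the irregular nodes and the nodes that disturb
$w_\tau$, so $|J_\tau|\le4\delta m$.
We grow formulas $F_\tau$, starting from the $J_\tau$-block of $w_\tau$.
A port is labelled by the $i$-type $\sigma$ of the node it belongs to.
It is either \emph{open} and carries $S_\sigma$, or \emph{closed} and carries
$X_\sigma$.
Let $Y_\tau$ be the intersection of $X_\tau$ with the value of $F_\tau$.
We maintain the invariant $p(Y)=S$.
Initially all ports are open, and $Y=S$ by (B1).

In each round, close ports one at a time for as long as the invariant allows.
By (X2), closing any one port that is still open would give $p(Y)=X$.
If exactly one open port is left in all the $F_\tau$ together, say in
$F_\tau$, substitute for it the $J_\tau$-block of its node, with all new ports
open.
By (B1) this does not change $Y$, and we begin another round.
Otherwise stop.
The substituted nodes come ever earlier in the derivation, so the process
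ends.

We claim that it ends with at least two open ports. Suppose it ends with none.
Each $F_\tau$ is then a chain of blocks of nodes $v_0=w_\tau,v_1,\ldots,v_h$
with $0\le h<m$, each substituted for one port of the previous block.
Let every remaining port labelled $\sigma$ carry $P_\sigma$, and let $V_g$ be
the resulting value at the output of the block of $v_g$.

Fix $x_{v_0}$ to some $a\in D(x_{v_0})\setminus V_0$.
By bisection along the chain, split $D[x_{v_0}=a]$ into at most
$d^{\lceil\log m\rceil}\le2^\lambda$ range domains $D'$, each having an index
$g$ for which $x_{v_g}$ is fixed outside $V_g$, and either $g=h$ or
$x_{v_{g+1}}$ is fixed inside $V_{g+1}$.
Property (B2) applies to the block of $v_g$ in $D'$ with $\eta=\theta_i$.
Indeed, the substituted port carries $V_{g+1}\supseteq D'(x_{v_{g+1}})$, and
any other port, belonging to $w$, carries a set containing
$L_D^{\theta_i}(x_w)$.
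It follows that $r(D')\le\theta_i+R'$, and so
$r(D[x_{v_0}=a])\le\theta_{i+1}\le\theta_j$.

Thus $V_0\supseteq L_D^{\theta_j}(x_{w_\tau})$.
Also $V_0\supseteq S_{w_\tau}$ and $V_0\in\Gamma$, so $V_0\supseteq P_\tau$.
The formulas $F_\tau$, with outputs restricted to $P_\tau$, therefore form a
full family.
All ports are closed, so (X1) gives $Y=X$.
This contradicts the invariant and proves the claim.

\medskip\noindent\emph{Step 5: a fork on tuples.}
Choose two open ports $o_1,o_2$, with labels $\sigma_1,\sigma_2$.
Quantify every other port over the set that it carries, and restrict the
output of each $F_\tau$ to $X_\tau$.
Substitute these formulas for the ports of $p$.
We obtain formulas $H_\tau$ whose ports are copies of $o_1$ and $o_2$, with
the following properties.
\begin{enumerate}
\item[(H1)] If all ports are open, the value of $H_\tau$ is $S_\tau$.
\item[(H2)] If the copies of $o_1$ are closed and those of $o_2$ are open, or
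vice versa, the value is $X_\tau$.
\item[(H3)] If each copy of $o_1$ is independently fixed to
$\min S_{\sigma_1}$ or $\max S_{\sigma_1}$, and the copies of $o_2$ are open,
the value is $S_\tau$.
\end{enumerate}
The first two come from Step~4.
For (H3), let $o_1$ lie in $F_\sigma$ and belong to $v$.
With $o_1$ fixed to a bound $b$ of $x_v$, the value of $F_\sigma$ contains
$S_{w_\sigma}(D[x_v=b])$ by monotonicity.
This set equals $S_\sigma$, because $v\notin J_\sigma$.
So the value of $H_\tau$ contains $p(S)_\tau=S_\tau$, and by (H1) it is no
larger.

Consider tuples indexed by the pairs $(\tau,b)$ with $\tau\in\TT$ and
$b\in X_\tau$.
Let $\bar t$ have entry $b$ at $(\tau,b)$, and put
\[
\bar S=\prod_{(\tau,b)}S_\tau,\qquad
\Sigma=\prod_{(\tau,b)}\{\min S_\tau,\max S_\tau\}.
\]
Since $X\ne S$, we have $\bar t\notin\bar S$.
For each $(\tau,b)$, use (H2) to choose assignments $\nu_1,\nu_2$ satisfying
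$H_\tau$ with output $b$, where $\nu_e$ puts the copies of $o_e$ in
$X_{\sigma_e}$ and the copies of $o_{3-e}$ in $S_{\sigma_{3-e}}$.

Define $K_{\tau,b}(\bar x,z)$ from $H_\tau$, with output $z$, by identifying
each copy $\pi$ of $o_1$ with the entry $(\sigma_1,\nu_1(\pi))$ of $\bar x$,
and quantifying the copies of $o_2$ over $S_{\sigma_2}$.
By (H1), this relation forces $z\in S_\tau$ when $\bar x\in\bar S$.
By (H3) it contains $\Sigma\times S_\tau$, and by the choice of $\nu_1$ it
contains $(\bar t,b)$.

Define $G_{\tau,b}(\bar x,\bar y,z)$ from $H_\tau$ by adding the conjunct
$K_{\sigma_1,\nu_1(\pi)}(\bar x,\pi)$ for each copy $\pi$ of $o_1$, adding
$K_{\sigma_2,\nu_2(\pi)}(\bar y,\pi)$ for each copy $\pi$ of $o_2$, and
quantifying all these copies.
Let $\bar G(\bar x,\bar y,\bar z)$ be the conjunction of all
$G_{\tau,b}(\bar x,\bar y,z_{\tau,b})$.
By (H1), $\bar G$ forces $\bar z\in\bar S$ when $\bar x,\bar y\in\bar S$, and
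it contains $\Sigma^3$.
The assignments $\nu_1$ and $\nu_2$ show that
\begin{equation}\label{eq:tuples}
(\bar t,\bar a,\bar t\,)\in\bar G\quad\text{and}\quad
(\bar a,\bar t,\bar t\,)\in\bar G\qquad\text{for all }\bar a\in\Sigma.
\end{equation}

\medskip\noindent\emph{Step 6: a single coordinate.}
Property \eqref{eq:tuples} holds with any
$g(\bar t,\bar a_1,\ldots,\bar a_h)\in\gen{\Sigma\cup\{\bar t\}}$ in place of
$\bar t$.
To see this, apply $g$ to $(\bar t,\bar a,\bar t)$ and the triples
$(\bar a_e,\bar a,\bar a_e)\in\Sigma^3$, and argue symmetrically for the
second triple.

Call a coordinate $(\tau,b)$ of a tuple \emph{bad} if its entry is outside
$S_\tau$.
Choose $\bar t'\in\gen{\Sigma\cup\{\bar t\}}\setminus\bar S$ with as few bad
coordinates as possible, and let $\bar B=\gen{\Sigma\cup\{\bar t'\}}$.
Since each $S_\tau$ is in $\Gamma$, a tuple in $\bar B$ can be bad only where
$\bar t'$ is.
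By minimality, it is bad in all of those coordinates or in none.
Fix one of them, $(\tau,b)$.
A tuple of $\bar B$ is then in $\bar S$ iff its entry there is in $S_\tau$.
Project each of the three arguments of $\bar G\cap\bar B^3$ onto this
coordinate.
The resulting relation forms a fork with the set $S_\tau$ and the values
$\min S_\tau<t'_{\tau,b}<\max S_\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemma~\ref{lem:fork} there is no fork.
Let $h=\lceil\sqrt{\log(dn)}\,\rceil$ and $5\delta=2^{-h}$.
Starting from $m=dn$, at most $h$ applications of
Proposition~\ref{prop:recurrence} bring $m$ below $1/\delta$, where we use
\eqref{eq:base}. Hence
\[ R(dn)\le\kappa^{h}\cdot O(\lambda/\delta^2)=2^{O(\sqrt{\log n})}. \]
The derivation of Lemma~\ref{lem:derivation} is 0-based, so
$\log s\le R(dn)$.
Proposition~\ref{prop:equiv} completes the proof.
\end{proof}

\subsection{The small trees need not be polynomial}

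\begin{proposition}\label{prop:super}
Some closed language over $\range13$ with no parity or gap relation has a
finite subset over which, for infinitely many $n$, there are unsatisfiable
problems with $s_\alpha\ge n^{\Omega(\log n/\log\log n)}$ for all three
$\alpha$.
\end{proposition}
\begin{proof}
Take all relations preserved by two operations: the minimum under
$2\prec1\prec3$, and the operation $f(x,y)$ that returns $x$ if $y=3$ and $y$
otherwise.
Both preserve every unary relation.
The first preserves no parity relation.
The second maps $(2,2,2)$ and $(1,1,3)$ to $(1,1,2)$, and so does not preserve
the only gap relation on $\range13$.
Both preserve
\[
Q(x,y,z)\equiv(z=3\Rightarrow x=y=3)\wedge(z=2\Rightarrow x=2\vee y=2).
\]

Take a complete $\rho$-ary tree of height $h$, and place $M=2^{\rho-1}$
\emph{units} at each vertex.
A unit at a leaf is a single variable, its output, with domain $\{1,3\}$.
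Any other unit has as inputs $y_1,\ldots,y_{\rho M}$ the outputs of all units
at the children of its vertex, listed by cycling through the children.
It has its own variables $z_2,\ldots,z_{\rho M}$, with constraints
$Q(z_{i-1},y_i,z_i)$ where $z_1=y_1$, and its output is $z_{\rho M}$.
One unit at the top has its output fixed to~2.
The problem is unsatisfiable.

A \emph{near-solution} is obtained by choosing a path of units from that unit
down to a leaf, each an input of the one before.
The last unit gets value~2.
In a unit where the path continues through input $j$, the unit's own
variables are $z_i=2$ for $i\ge j$ and $z_i=1$ otherwise.
The other units at the vertices on the path are constantly~1.
Each subtree hanging off the path is constantly~1 or constantly~3.
A near-solution violates only the domain of its last unit.

A \emph{position} of height $g\ge1$ fixes the path down to a unit $U$ at
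height $g$, together with all values outside $U$ and the subtrees below its
vertex.
It declares $e\ge1$ children \emph{live} and fixes the constants for the
other children.
It also has an interval of inputs of $U$, including at least one from a live
child.
Its near-solutions are those that agree with these choices and continue
through such an input.
Let $c$ be the least number of inputs in the interval that come from any one
live child.

We claim that a plain tree whose domain contains these near-solutions has at
least $\min(c+1,2^{e-1})M^{g-1}$ leaves.
On first reaching a unit we have $c=M$ and $e=\rho$, so the bound is $M^g$,
which is trivially valid for $g=0$ too.
We use induction on $g$, and then on the tree.
If $c=0$ or $e=1$, extend the path by one unit and use the bound $M^{g-1}$.
Otherwise the near-solutions do not all violate the same constraint, so the
tree begins with a split.
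If they all lie on one side, apply induction to that side.
Two cases remain.
\begin{itemize}
\item The split variable lies in the subtree of a live child.
Making that subtree constantly~1 or constantly~3 gives a position on each
side, with $e-1$ live children and no smaller $c$.
\item The split variable is some $z_i$ of $U$.
This divides the interval after input $i$, giving a position on each side
with the same $e$ and with counts $c_1,c_2$.
The counts of different children in an interval differ by at most one, so
$c_1+c_2+1\ge c$.
\end{itemize}
In both cases the two bounds add up to at least the claimed one.

Thus $s\ge M^h$.
For $h=\lfloor\rho/\log\rho\rfloor$ we have $\log n=\Theta(\rho)$ and
$\log s=\Omega(\rho^2/\log\rho)$.
Now apply Proposition~\ref{prop:equiv}.
\end{proof}

\section{Related Work}\label{sec:related}

Choi \emph{et al.}~\cite{choi} and Bessiere \emph{et al.}~\cite{bessiere} ask
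when different consistencies prune the same values of a constraint, and
Schulte \& Stuckey~\cite{schulte} ask when they produce the same search
space.
We allow the search to differ and ask only whether it can stay small.
Bordeaux \emph{et al.}~\cite{bordeaux} study the cost of reaching a bounds
fixpoint over large domains, an issue that does not arise for fixed $A$.

Some special cases of Theorem~\ref{thm:main}(a) follow, with better bounds,
from earlier work.
The max-closed constraints of Jeavons \& Cooper~\cite{jeavons} are decided by
bounds($\ZZ$) propagation alone.
Languages with a near-unanimity polymorphism have obstructions of bounded
pathwidth, by Barto \emph{et al.}~\cite{bkw}, and bisection turns these into
polynomial trees.

Atserias \& Ochremiak~\cite{atserias} and Gr\"adel \emph{et al.}~\cite{gradel}
show that bounded width separates short from exponentially long refutations
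in general resolution.
That boundary does not depend on the order of the values.
By Theorem~\ref{thm:main}, the boundary for bounds reasoning lies strictly
inside it and does depend on the order.
Hwang \& Mitchell~\cite{hwang} separate 2-way from $d$-way branching on a
particular family of problems.
We know of no earlier classification of languages for domain splitting.

Several of our tools are borrowed.
The lower bound for gap relations follows Ben-Sasson \emph{et al.}~\cite{biw},
with the two sides of the gap in the role of two Boolean variables.
Lemma~\ref{lem:derivation} and Proposition~\ref{prop:holes} are direct
consequences of Kozik's theorem~\cite{kozik}.
The choice of domain in Step~1 of Proposition~\ref{prop:recurrence} is a
quantitative form of the bound shaving of Lhomme~\cite{lhomme}, and the least
map in Step~3 is in the spirit of the minimal sets of Hobby \&
McKenzie~\cite{hobby}.

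\section{Conclusion}\label{sec:concl}

For closed languages over a fixed finite range, parity relations and gap
relations are the only reasons why bounds consistency with domain splitting
can need nearly exponential search.
The choice among the three notions of bounds consistency changes the smallest
tree by at most a linear factor for each finite sublanguage.
The ability to record holes can change it from nearly exponential to
polynomial.

The worst-case growth in the remaining languages lies between the bounds of
Proposition~\ref{prop:super} and Theorem~\ref{thm:main}(a).
We do not know whether it is always quasi-polynomial.
The classification of finite languages that are not closed is also open.

\end{document}
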